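\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}

\title{\textbf{Limits to Inference in Staggered Adoption Designs\\ with Interactive Fixed Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Callaway and Tsyawo (2023) show that treatment timing identifies the effect $ATT(g,t)$ in short panels with $R$ interactive fixed effects. This paper determines how precisely that effect can be learned. We take $R$ and a bound on the outcome covariance as known, and we allow their rank conditions to be arbitrarily close to failing. First, we compute exactly how far the group means must move for the effect to become arbitrarily large. The distance is the strength of the weakest on-impact first stage between dates $g$ and $t$. Second, we give a formula, a sum over chains of dates, for the length of the shortest honest confidence interval under Gaussian errors. The finite-sample upper and lower bounds agree up to a factor in the sample size that depends only on the numbers of periods and groups. Two sharp comparisons follow for a fixed design with bounded true factors and loadings. Using the groups treated between $g$ and $t$ can reduce the required sample size to the square root of what the not-yet-treated comparison needs, and no further. And when the efficiency bound and the on-impact first stages suggest that $N_0$ units suffice, the number actually needed can be of order $N_0^{2-1/R}$, and no larger.
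\end{abstract}

\section{Introduction}

Researchers who doubt parallel trends often have only a few periods of data with which to relax it. A natural model for untreated potential outcomes in this situation is
\begin{equation}\label{eq:ife}
Y_{is}(0)=\theta_s+\eta_i+\lambda_i'F_s+e_{is},
\end{equation}
where the $R$ unobserved characteristics $\lambda_i$ have effects $F_s$ that change over time. Callaway and Tsyawo (2023), henceforth CT, observe that staggered adoption supplies the moment conditions this model needs. To recover the effect $ATT(g,t)$ for group $g$ in period $t$, they use the groups still untreated at $t$ as instruments for outcomes before $g$. Their estimator therefore depends only on what we call the \emph{comparison block}: the outcomes of group $g$ and of the groups later than $t$, in period $t$ and in the periods before $g$.

The argument requires that the factors move before $g$ and that the groups later than $t$ differ in their loadings. At long horizons there are few such periods and few such groups, so both conditions may nearly fail. It is then unclear whether poor precision is a feature of the estimator or of the design. We settle this with lower bounds that apply to every method and upper bounds that match them. Throughout, $R$ and a bound on the outcome covariance are known, and statistical lower bounds are evaluated at Gaussian errors.

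Our first result identifies the relevant measure of instrument strength. Let $\kappa$ be the smallest first-stage singular value among the \emph{on-impact} comparisons at dates $g,\ldots,t$. Under CT's rank conditions, $\kappa$ is exactly the distance the group means must move before $ATT(g,t)$ can be made arbitrarily large (Theorem~\ref{th:radius}). It can be far larger than the strength of CT's first stage for $ATT(g,t)$.

Our main result describes the shortest honest confidence interval at every configuration of factors and loadings that satisfies the rank conditions (Theorem~\ref{th:chain}). With $n$ units, intervals are usually unbounded when $n\kappa^2$ is small. When $n\kappa^2$ is large, the optimal length lies between two values of the form $\Psi(c/\sqrt n)$, for an explicit polynomial $\Psi$. The linear term of $\Psi$ has the order of the efficient standard error. The higher terms describe how an undetectable error at one date changes the extrapolation required at a later date.

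The formula shows how far CT's approach can be improved (Theorem~\ref{th:size}). Fix the design and suppose that the true factors and loadings are bounded. Let $N$ be the sample size needed for an interval of unit length, and $N_B$ the sample size needed when only the comparison block is used. Let $N_0$ be the sample size suggested by $\kappa$ and the efficiency bound. Then
\[
N\le N_B\lesssim N^2
\qquad\text{and}\qquad
N_0\lesssim N\lesssim N_0^{\,2-1/R},
\]
and examples attain both upper exponents. Thus the possible gain is a square root in the sample size. With one factor, first-order calculations give the right order for $N$. With two or more factors, they can be wrong by a power.

\subsubsection*{Related Work}

The closest work after CT is Arkhangelsky and Samkov (2024). They impute group means sequentially and give conditions, allowing some weakness of the factors, under which their estimator is asymptotically equivalent to an oracle regression. Our estimator also proceeds sequentially, and with spherical errors our efficiency bound is the variance of their oracle. First-order efficiency is therefore not our main contribution. We add matching finite-sample bounds, which show that the oracle's precision is sometimes out of reach for every honest interval. Chen, Sant'Anna, and Xie (2025) derive efficiency bounds under parallel trends.

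Yan and Wainwright (2024) and Bordino, Berrett, and Klopp (2026) study low-rank panels through reductions to a four-block pattern and obtain matching upper and lower bounds. They assume that the comparison loadings and the pre-treatment factors are well conditioned. We remove that assumption for a fixed number of periods, and we find that cells discarded by the Yan--Wainwright reduction can then change the rate. Bishop and Yu (2014) and Zheng and Tang (2024) give upper bounds for completion along chains of overlapping blocks. Wang (2022) relates uniqueness of noiseless staircase completion to the ranks of corner blocks, and Theorem~\ref{th:radius} is a quantitative counterpart for a single treatment effect.

The passage from near non-identification to unbounded intervals is due to Gleser and Hwang (1987) and Dufour (1997). Measuring difficulty by a modulus of continuity follows Donoho and Liu (1991) and Armstrong and Koles\'ar (2018). Our task is to compute that modulus in a nonconvex model. Armstrong, Weidner, and Zeleneev (2022) treat weak factors in a different problem, inference on a regression coefficient in a large panel.

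\section{Limits to Inference}

\paragraph{Notation}
There are $T$ periods and $n$ units. A unit's group $G_i$ is its adoption date and belongs to a finite set $\G\subset\{2,3,\ldots\}\cup\{\infty\}$ that contains $\infty$. We allow dates beyond $T$, which label groups that are untreated throughout. We condition on group membership and write the group sizes as $np_h$, with $p_h>0$. When $n$ varies, the $p_h$ are fixed rationals and $n$ runs over the values for which the group sizes are integers. We write $\iota_j$ for a coordinate vector, $\sigma_R$ for the $R$th largest singular value, and $\Phi$ for the standard normal distribution function.

\begin{assumption}[Model]\label{as:model}
Treatment is absorbing, and $Y_{is}=Y_{is}(0)$ for $s<G_i$. Equation \eqref{eq:ife} holds with known $R\ge1$ and $\E[e_{is}\mid\eta_i,\lambda_i,G_i]=0$.
\end{assumption}

\begin{assumption}[Sampling]\label{as:sample}
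The vectors $Y_i=(Y_{i1},\ldots,Y_{iT})'$ are independent, and identically distributed within groups. For a known positive definite $\Sigma$, $\Var(Y_i\mid G_i=h)\preceq\Sigma$ for all $h$.
\end{assumption}

Assumption~\ref{as:model} is CT's model. Assumption~\ref{as:sample} permits serial correlation and heteroskedasticity. Writing $\eta_h$ and $\lambda_h$ for group means, the mean outcome of group $h$ in period $s$ is
\begin{equation}\label{eq:means}
\mu_{hs}=\theta_s+\eta_h+\lambda_h'F_s+ATT(h,s)\mathbf 1\{s\ge h\}.
\end{equation}
Its sample analogue is $\hat\mu_{hs}$. A \emph{configuration} is a choice of the parameters on the right side of \eqref{eq:means}. Its \emph{Gaussian law} has $Y_i\mid G_i=h\sim\mathcal N(\mu_h,\Sigma)$. This law satisfies both assumptions: take $\eta_i$, $\lambda_i$ and the treatment effects to be constant within groups, and $e_i\sim\mathcal N(0,\Sigma)$.

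\subsection{Parameters of Interest}

Fix $g\in\G$ and $g\le t\le T$. The target is $\tau=ATT(g,t)$, and $J=t-g+1$ is the number of dates from $g$ to $t$.

\begin{assumption}[Rank Conditions]\label{as:rank}
The sets $\{F_s:s<g\}$ and $\{\lambda_h:h>t\}$ each affinely span $\R^R$.
\end{assumption}

These are CT's Assumptions 6 and 7. We do not require them to hold with any margin.

A confidence interval is \emph{honest} if it covers $\tau$ with probability at least $0.95$ under every distribution satisfying Assumptions~\ref{as:model} and \ref{as:sample}. The lower bounds in our theorems use coverage only at Gaussian laws that also satisfy Assumption~\ref{as:rank}.

The distance between two arrays of means, and the modulus of continuity at a given configuration, are
\[
\|\tilde\mu-\mu\|^2=\sum_{h\in\G}p_h(\tilde\mu_h-\mu_h)'\Sigma^{-1}(\tilde\mu_h-\mu_h),
\qquad
\omega(\eps)=\sup\{|\tilde\tau-\tau|:\|\tilde\mu-\mu\|\le\eps\}.
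\]
The supremum runs over all configurations. Gaussian laws at a distance much smaller than $n^{-1/2}$ cannot be told apart.

\subsection{Bounds for Group-Time Average Treatment Effects}

\subsubsection{Baseline Case with One Interactive Fixed Effect}\label{sec:base}

Take $R=1$, $T=5$, $\G=\{3,4,5,\infty\}$ and $\tau=ATT(3,4)$. Set the additive effects to zero and, for small $\delta>0$, let
\[
(\lambda_3,\lambda_4,\lambda_5,\lambda_\infty)=(1,1,\delta,0),\qquad (F_1,\ldots,F_5)=(0,\delta,1,1,1).
\]
The untreated means through period 4 are as follows, with a dot marking a treated cell.
\[
\begin{array}{c|cccc}
 & s=1&s=2&s=3&s=4\\\hline
h=3&0&\delta&\cdot&\cdot\\
h=4&0&\delta&1&\cdot\\
h=5&0&\delta^2&\delta&\delta\\
h=\infty&0&0&0&0
\end{array}
\]
CT recover the counterfactual mean as $\mu_{32}\mu_{54}/\mu_{52}$, which divides by $\delta^2$. No method based on the comparison block escapes this difficulty. For $a>1$, replace $\lambda_5$ by $\delta/a$ and both $F_3$ and $F_4$ by $a$. Adjust the treatment effects so that the treated means are unchanged. The target moves by $a-1$, while within the block only $\mu_{52}$ moves, and by less than $\delta^2$. At least of order $\delta^{-4}$ units are needed to detect the change.

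The cell $\mu_{43}$, however, moves from $1$ to $a$. It lies outside the block because group 4 is treated by period 4. Using it, we can write the same counterfactual as
\[
\frac{\mu_{32}}{\mu_{42}}\;\mu_{43}\;\frac{\mu_{54}}{\mu_{53}}.
\]
Both denominators now equal $\delta$, so of order $\delta^{-2}$ units suffice. Group 4 stands in for group 3 for one period, and the later groups then stand in for group 4.

\subsubsection{General Case}

A \emph{contrast} is a vector whose entries sum to zero. For a group contrast $x$ and a time contrast $y$, put $|x|_p^2=\sum_hx_h^2/p_h$ and $|y|_\Sigma^2=y'\Sigma y$. Apply Gram--Schmidt in these norms to the vectors $\iota_h-\iota_\infty$ in decreasing order of $h$, and to the vectors $\iota_s-\iota_1$ in increasing order of $s$. Call the results $\xi_h$ and $\zeta_s$, and define
\[
M_{hs}=\xi_h'\mu\,\zeta_s,\qquad h\in\G\setminus\{\infty\},\quad 2\le s\le T.
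\]
The entries of $M$ are standardized differences in differences. Those with $s<h$ involve only untreated cells. For $g\le j\le k\le t$, let
\[
\rho(j,k)=\sigma_R(M_{>k,<j}),\qquad \kappa=\min_{g\le k\le t}\rho(k,k),
\]
where the subscripts select rows $h>k$ and columns $s<j$.

When the covariance equals $\Sigma$, $n\rho(g,t)^2$ is the smallest eigenvalue of the concentration matrix (Cragg and Donald, 1993) in CT's first stage, with the best choice of their matrix $\Omega$. Likewise, $\rho(k,k)$ measures the first stage for an on-impact effect at date $k$. We always have $\kappa\ge\rho(g,t)$, and both are positive under Assumption~\ref{as:rank}.

\begin{theorem}\label{th:radius}
Fix a configuration that satisfies Assumption~\ref{as:rank}.
\begin{enumerate}
\item[(i)] $\omega(\eps)<\infty$ for $\eps<\kappa$, and $\omega(\eps)=\infty$ for $\eps>\kappa$.
\item[(ii)] Under its Gaussian law, every honest interval is bounded with probability at most $\Phi(\sqrt n\,\kappa-\Phi^{-1}(0.95))$.
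\end{enumerate}
\end{theorem}

To describe interval length, we need two measures of extrapolation. For $g\le k\le t$, define
\begin{align*}
A_k&=\min\Big\{\Big|\iota_g-\sum_{h>k}x_h\iota_h\Big|_p:\ \sum_{h>k}x_h=1,\ \sum_{h>k}x_h\lambda_h=\lambda_g\Big\},\\
B_k&=\min\Big\{\Big|\iota_t-\sum_{s<k}y_s\iota_s\Big|_\Sigma:\ \sum_{s<k}y_s=1,\ \sum_{s<k}y_sF_s=F_t\Big\}.
\end{align*}
Thus $A_k$ is the cost of matching group $g$ with the groups untreated at $k$, and it is nondecreasing in $k$. Similarly, $B_k$ is the cost of matching period $t$ with the periods before $k$, and it is nonincreasing in $k$.

A \emph{chain} $\pi$ is a list of dates $g\le k_1<\cdots<k_m\le t$, of length $|\pi|=m\ge1$. Define
\begin{equation}\label{eq:Psi}
\psi(\pi)=\frac{A_{k_1}B_{k_m}}{\rho(k_1,k_2)\,\rho(k_2,k_3)\cdots\rho(k_{m-1},k_m)},
\qquad
\Psi(\eps)=\sum_\pi\psi(\pi)\,\eps^{|\pi|},
\end{equation}
where the denominator is one if $m=1$. Finally, put $q=20T|\G|$. Let $I^*$ be the smallest interval containing $\tilde\tau$ for every configuration with $n\|\hat\mu-\tilde\mu\|^2\le q$.

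\begin{theorem}\label{th:chain}
The interval $I^*$ is honest. At any configuration that satisfies Assumption~\ref{as:rank}, the following hold.
\begin{enumerate}
\item[(i)] For $0<\eps\le\kappa/5$,
\[
\Psi\Big(\frac{\eps}{8J}\Big)\le\omega(\eps)\le\Psi(7\eps).
\]
\item[(ii)] If $n\kappa^2\ge1$, then under the Gaussian law every honest interval has length at least $\Psi\big(1/(40J\sqrt n)\big)$ with probability at least $0.87$.
\item[(iii)] If $n\kappa^2\ge100q$, then under Assumptions~\ref{as:model} and \ref{as:sample}, $I^*$ has length at most $\Psi\big(28\sqrt{q/n}\big)$ with probability at least $0.95$.
\end{enumerate}
\end{theorem}

None of the constants depends on the factors or loadings. Part (ii) applies even to an honest interval designed for the particular configuration, whereas $I^*$ uses no knowledge of it.

The proof explains the form of $\psi$. A perturbation of size $\eps$ at date $k_1$ can shift the loading of group $g$ in the direction that is hardest to match at date $k_2$. This raises $A_{k_2}$ to about $\eps A_{k_1}/\rho(k_1,k_2)$. The step can be repeated along the chain. A last perturbation at $k_m$ converts the inflated extrapolation into a change in $\tau$.

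\subsection{Estimation}

An explicit estimator attains the upper bound. Whenever a comparison group becomes treated, the estimator passes that group's weight on to the remaining groups.

Write $\iota_g-\iota_\infty=\sum_h\alpha_h\xi_h$ and $\iota_t-\iota_1=\sum_s\beta_s\zeta_s$. Let $\hat M$ be the sample analogue of $M$. Let $\hat O_k^+$ be the pseudoinverse of a best rank-$R$ approximation to $\hat O_k=\hat M_{>k,<k}$. At an adoption date $k$, the vector $z_k=(\hat M_{k,<k}\hat O_k^+)'$ expresses row $k$ in terms of the later rows. We pad it with zeros on rows $h\le k$. Starting from $\hat u_{g-1}=0$, set
\[
\hat u_k=\hat u_{k-1}+(\alpha_k-\hat u_{k-1,k})(\iota_k-z_k),\qquad k=g,\ldots,t,
\]
with $\hat u_k=\hat u_{k-1}$ if $k\notin\G$. The estimator is
\[
\hat\tau=\sum_{s=g}^t\beta_s\,\hat u_s'\hat M_{\cdot,s}.
\]
With $A_{g-1}=0$, also define
\[
V=\sum_{k=g}^t(A_k^2-A_{k-1}^2)B_k^2 .
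\]

\begin{theorem}\label{th:est}
Suppose Assumptions~\ref{as:model}--\ref{as:rank} hold.
\begin{enumerate}
\item[(i)] If $\|\hat\mu-\mu\|\le\eps\le\kappa/5$, then $|\hat\tau-\tau|\le\Psi(7\eps)$.
\item[(ii)] At a fixed distribution with $\Var(Y_i\mid G_i)=\Sigma$, $\sqrt n(\hat\tau-\tau)\to_d\mathcal N(0,V)$. At the Gaussian law, no regular estimator has a smaller asymptotic variance.
\item[(iii)] In the setting of (ii), CT's estimator has asymptotic variance at least $A_t^2B_g^2$, for every admissible $\Omega$ and weighting matrix.
\end{enumerate}
\end{theorem}

Monotonicity of $A_k$ and $B_k$ gives
\begin{equation}\label{eq:Vmax}
\max_kA_k^2B_k^2\le V\le J\max_kA_k^2B_k^2 .
\end{equation}
The efficient variance is thus governed by the largest product $A_kB_k$ at a common date. CT's estimator pays for the largest $A_k$ and the largest $B_k$ together, although they occur at opposite ends of the window.

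\subsection{Required Sample Sizes}

Let $N$ be the smallest $n$ for which some honest interval has length at most one with probability at least $1/2$ under the Gaussian law. Define $N_B$ in the same way for intervals that use only the comparison block. The efficiency bound and the on-impact first stages suggest the sample size
\[
N_0=\max\{1,\kappa^{-2},V\}.
\]
Below, $\lesssim$ and $\asymp$ hide constants that depend only on the design $(T,\G,p,\Sigma,R,g,t)$ and, where it appears, on the bound $K$.

\begin{theorem}\label{th:size}
Suppose Assumption~\ref{as:rank} holds.
\begin{enumerate}
\item[(i)] $N\asymp\max\{1,\ \kappa^{-2},\ \max_\pi\psi(\pi)^{2/|\pi|}\}$ and $N_B\asymp\max\{1,\ \rho(g,t)^{-2},\ A_t^2B_g^2\}$.
\item[(ii)] If all $\lambda_h$ and $F_s$ have norm at most $K$, then
\[
N\le N_B\lesssim N^2\qquad\text{and}\qquad N_0\lesssim N\lesssim N_0^{\,2-1/R}.
\]
\item[(iii)] Both upper exponents are sharp. In Section~\ref{sec:base}, $N\asymp N_0\asymp\delta^{-2}$ and $N_B\asymp\delta^{-4}$. For every $R\ge2$, there is a design with $T=3R+1$ and a family of configurations with $K=1$, indexed by $\delta\in(0,1)$, for which $N_0\asymp\delta^{-2}$ and $N\asymp\delta^{-4+2/R}$.
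\end{enumerate}
\end{theorem}

In the second family, take $\delta\to0$ with $\delta^{-2}\ll n\ll\delta^{-4+2/R}$. Every on-impact first stage from $g$ to $t$ becomes arbitrarily strong, and the efficient standard error $\sqrt{V/n}$ tends to zero. Even so, Theorem~\ref{th:chain}(ii) gives a diverging lower bound on the length of every honest interval.

\subsection{Additional Discussion}

\begin{remark}[When Long Chains Matter]
Since $\rho(j,k)\ge\rho(g,t)$, we have $\psi(\pi)\le\sqrt V\rho(g,t)^{1-|\pi|}$. Hence $\Psi(\eps)\asymp\eps\sqrt V$ for $\eps\le\rho(g,t)$. Long chains matter only when CT's own first stage is weak.
\end{remark}

\begin{remark}[Bounded Alternatives]
The bound $K$ restricts the true configuration. Honesty is required over the whole model, which places no bound on factors or loadings. The baseline example and the example with $R=2$ retain their rates if coverage is required only over configurations bounded by $3$ (Appendix~\ref{app:ex}). We do not claim this for $R\ge3$.
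\end{remark}

\begin{remark}[Computation]
The estimator $\hat\tau$ requires at most $J$ singular value decompositions. The sample analogue of $\kappa$ is within $\|\hat\mu-\mu\|$ of $\kappa$, so it is a usable diagnostic. Computing $I^*$ requires a nonconvex optimization, and we have not tried to make its constants small.
\end{remark}

\section{Numerical Illustration}

Large gains do not require an artificial small parameter. Take $T=8$, seven equal groups $\G=\{3,\ldots,8,\infty\}$, $\Sigma=I$ and $R=1$. Let $F_s=s$ and $\lambda_h=h$, with $\lambda_\infty=9$, and consider $ATT(3,7)$. Then $A_k^2/7$ and $B_k^2$ are prediction variances from simple linear regressions, and direct calculation gives the following values.
\begin{center}
\begin{tabular}{lrrrrr}
\toprule
$k$&3&4&5&6&7\\\midrule
$A_k^2/7$&1.87&2.80&5.30&13.83&62.00\\
$B_k^2$&62.00&13.83&5.30&2.80&1.87\\
$7\rho(k,k)^2$&8.75&20.00&25.00&20.00&8.75\\\bottomrule
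\end{tabular}
\end{center}
Here $V/7\approx255.7$ and $A_7^2B_3^2/7=3844$. Every version of CT's estimator therefore has at least 15 times the efficient asymptotic variance. Also $7\rho(3,7)^2=0.25$, so $n\kappa^2$ is 35 times the concentration parameter of their first stage.

\section{Conclusion}

The groups treated between $g$ and $t$ play no role in CT's rank conditions, but they can determine how much data is needed. For bounded configurations in a fixed design, they can reduce the required sample size to its square root, and no method does better. The attainable precision is given by a sum over chains of dates, which with several factors can be far larger than the efficient standard error. Sharp constants, unknown $R$, and the corresponding formula for event-study averages remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arkhangelsky, D., and A. Samkov (2024). Sequential synthetic difference in differences. arXiv:2404.00164.

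Armstrong, T., and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Armstrong, T., M. Weidner, and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bishop, W., and B. Yu (2014). Deterministic symmetric positive semidefinite matrix completion. \emph{Advances in Neural Information Processing Systems} 27.

Bordino, A., T. Berrett, and O. Klopp (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

Callaway, B., and E. S. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.

Chen, X., P. Sant'Anna, and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.

Cragg, J., and S. Donald (1993). Testing identifiability and specification in instrumental variable models. \emph{Econometric Theory} 9.

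Donoho, D., and R. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65.

Gleser, L., and J. Hwang (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Annals of Statistics} 15.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, F. (2022). Uniqueness of low rank matrix completion and Schur complement. arXiv:2206.15018.

Yan, Y., and M. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

Zheng, R., and M. Tang (2024). Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.
\par\endgroup

\appendix
\section{Theoretical Results}

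We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. By construction, $\{\xi_h:h>k\}$ spans the contrasts supported on groups later than $k$, and $\{\zeta_s:s<k\}$ spans the contrasts supported on periods before $k$. Hence $\alpha_h=0$ for $h<g$, $\beta_s=0$ for $s>t$, and $\alpha_g\beta_t\ne0$.

A \emph{triple} $(\Lambda,\F,D)$ consists of two matrices with $R$ columns and a matrix $D$ with $D_{hs}=0$ for $s<h$. The first lemma removes the additive effects.

\begin{lemma}\label{lem:form}
Every configuration gives a triple with
\[
M=\Lambda\F'+D,\qquad\tau=\alpha'D\beta.
\]
For any two arrays of means, $\|\tilde M-M\|_F\le\|\tilde\mu-\mu\|$. Given a configuration, every other triple comes from a configuration for which this inequality is an equality.
\end{lemma}

\begin{proof}
Let $\Xi$ and $Z$ have columns $\xi_h$ and $\zeta_s$, and let $P=\mathrm{diag}(p_h)$. Then $\Xi'P^{-1}\Xi=I$ and $Z'\Sigma Z=I$, which gives the inequality. The kernel of $\mu\mapsto\Xi'\mu Z$ consists of the arrays $\theta_s+\eta_h$. Obtain $\Lambda$ and $\F$ by applying $\Xi'$ and $Z'$ to the stacked loadings and factors. Let $C$ be the array of treatment effects, equal to zero on untreated cells, and put $D=\Xi'CZ$. The supports of $\xi_h$ and $\zeta_s$ give $D_{hs}=0$ for $s<h$. Also $\tau=(\iota_g-\iota_\infty)'C(\iota_t-\iota_1)=\alpha'D\beta$.

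The map $C\mapsto D$ is injective, because an additive array that vanishes on row $\infty$ and column 1 is zero. By counting dimensions it is onto. Any triple can therefore be lifted to loadings, factors and treatment effects. The array
\[
\tilde\mu=\mu+P^{-1}\Xi(\tilde M-M)Z'\Sigma
\]
has image $\tilde M$, so it differs from that lift by additive effects. It satisfies $\|\tilde\mu-\mu\|=\|\tilde M-M\|_F$.
\end{proof}

We now work with triples. Treating the rows $\Lambda_h$ and $\F_s$ as column vectors, define
\[
L_k=\Lambda_{>k}'\Lambda_{>k},\qquad H_k=\F_{<k}'\F_{<k},\qquad
a_k=\sum_{h\le k}\alpha_h\Lambda_h,\qquad b_k=\sum_{s\ge k}\beta_s\F_s .
\]
Assumption~\ref{as:rank} says that $L_t$ and $H_g$ are invertible. In that case
\begin{equation}\label{eq:rho}
1/\rho(j,k)=\|L_k^{-1/2}H_j^{-1/2}\|_2 .
\end{equation}
In these coordinates, $A_k$ is the smallest norm of a vector $u$ with $u_{\le k}=\alpha_{\le k}$ and $\Lambda'u=0$. The minimizer $u_k$ equals $-\Lambda_{>k}L_k^{-1}a_k$ on rows $h>k$. Similarly, $B_k$ is the smallest norm of a vector $v$ with $v_{\ge k}=\beta_{\ge k}$ and $\F'v=0$. The minimizer $v_k$ equals $-\F_{<k}H_k^{-1}b_k$ on columns $s<k$. Thus
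\begin{equation}\label{eq:AB}
A_k^2=|\alpha_{\le k}|^2+a_k'L_k^{-1}a_k,\qquad B_k^2=|\beta_{\ge k}|^2+b_k'H_k^{-1}b_k .
\end{equation}
Put $u_{g-1}=0$. The affine sets defining the $u_k$ decrease with $k$, so $u_j'u_k=A_j^2$ for $j\le k$. The increments $u_k-u_{k-1}$ are therefore orthogonal, with squared norms $A_k^2-A_{k-1}^2$.

Our finite-sample lower bounds rest on the following rank-one update, an identity of Sherman--Morrison type.

\begin{lemma}\label{lem:cut}
Fix $g\le k\le t$, and $c,w\in\R^R$ with $1+c'w\neq0$. Suppose $u^\circ=u-\Lambda c$ vanishes on rows $h>k$, and $v^\circ=v-\F w$ vanishes on columns $s<k$. Then
\[
\tilde\Lambda=\Lambda+\frac{u^\circ w'}{1+c'w},\qquad
\tilde\F=\F+vc',\qquad
\tilde D=D+\frac{u^\circ v^{\circ\prime}}{1+c'w}
\]
is a triple, with
\[
\tilde M=M+uv',\qquad\tilde\tau=\tau+\frac{(\alpha'u^\circ)(\beta'v^\circ)}{1+c'w}.
\]
The update preserves Assumption~\ref{as:rank}, and under that assumption $|c'w|\le|u||v|/\rho(k,k)$. If $u=u_k$, then $\alpha'u^\circ=A_k^2$. If $v=v_k$, then $\beta'v^\circ=B_k^2$.
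\end{lemma}

\begin{proof}
The change in $D$ is supported on $h\le k\le s$. Since $\tilde\F w=(1+c'w)v-v^\circ$,
\[
\tilde\Lambda\tilde\F'=\Lambda\F'+\Lambda cv'+u^\circ v'-\frac{u^\circ v^{\circ\prime}}{1+c'w}.
\]
This gives $\tilde M$ and $\tilde\tau$. The rank conditions are preserved because $\tilde\Lambda_{>t}=\Lambda_{>t}$ and $\tilde\F_{<g}=\F_{<g}(I+wc')$. The bound on $c'w$ follows from \eqref{eq:rho}, $|L_k^{1/2}c|\le|u|$ and $|H_k^{1/2}w|\le|v|$. For $u=u_k$ we have $c=-L_k^{-1}a_k$, so $\alpha'u^\circ=|\alpha_{\le k}|^2-a_k'c=A_k^2$. The calculation for $v_k$ is the same.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose Assumption~\ref{as:rank} holds and $0<\eps\le\kappa/5$. For each chain $\pi$ of length $m$, there is a triple satisfying Assumption~\ref{as:rank} with $\|\tilde M-M\|_F\le\eps$ and
\[
|\tilde\tau-\tau|\ge\Big(\frac{\eps}{1.4m}\Big)^m\psi(\pi).
\]
\end{lemma}

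\begin{proof}
Put $\eps_0=\eps/m$ and $\gamma=1/(3m)$. We apply Lemma~\ref{lem:cut} at $k_1,\ldots,k_m$ in turn, each time with $|u|=\eps_0$ and $|v|=1$. The total distance is then at most $\eps$. Within a step, symbols refer to the current triple.

Consider step $i<m$. Write $k=k_i$ and $l=k_{i+1}$, and suppose that $\eps_0/\rho(k,k)\le\gamma$. Take $u=\eps_0u_k/A_k$, with the corresponding $c$. By \eqref{eq:rho}, we can choose $w$ with
\[
|H_k^{1/2}w|=1,\qquad|L_l^{-1/2}w|=1/\rho(k,l),\qquad w'L_l^{-1}a_l\ge0 .
\]
Let $v$ equal $\F_{<k}w$ on columns $s<k$ and zero elsewhere. The update leaves $L_j$ and $b_j$ unchanged for $j\ge k$. It gives $\tilde a_l=a_l+\eps_0A_kw/(1+c'w)$, with $|c'w|\le\gamma$. By \eqref{eq:AB},
\begin{equation}\label{eq:gain}
\tilde A_l\ge\frac{\eps_0A_k}{(1+\gamma)\rho(k,l)} .
\end{equation}
For $j\ge k$ and $z\in\R^R$,
\[
|(\tilde\F_{<j}-\F_{<j})z|=|c'z|\le\frac{\eps_0|H_k^{1/2}z|}{\rho(k,k)}\le\gamma|\F_{<j}z| .
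\]
Hence $(1-\gamma)^2H_j\preceq\tilde H_j\preceq(1+\gamma)^2H_j$. For $k\le j\le j'$, the step thus multiplies $\rho(j,j')$ by a number in $[1-\gamma,1+\gamma]$, and multiplies $B_j$ by at least $1/(1+\gamma)$.

Since $(1-\gamma)^m\ge2/3$, each $\rho(j,j)$ still to be used remains at least two thirds of the original $\kappa$. So $\eps_0/\rho(j,j)\le3/(10m)<\gamma$, which justifies the supposition at every step by induction.

At the last step, with $k=k_m$, take $u=\pm\eps_0u_k/A_k$ and $v=v_k/B_k$. This moves $\tau$ by at least $\eps_0A_kB_k/(1+\gamma)$, in the direction of the chosen sign. Choose the sign of the change accumulated so far. Now combine this with \eqref{eq:gain}. Relative to the original values of $\rho$ and $B$, each of the $m$ steps loses a factor of at most $(1+\gamma)^m<1.4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:est}(i)}]
The argument is deterministic. Let $E=\hat M-M$, so that $\|E\|_2\le\eps$. Put $d_k=\hat u_k-\hat u_{k-1}$. Then $d_k$ is supported on rows $h\ge k$, and $\hat u_k$ agrees with $\alpha$ on rows $h\le k$.

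\emph{Step 1: singular spaces.} We have $\sigma_R(\hat O_k)\ge\rho(k,k)-\eps$. Set
\[
\vartheta_k=\frac{\eps}{\rho(k,k)-\eps}\le\frac{5\eps}{4\rho(k,k)}\le\frac14 .
\]
A vector $z$ in the leading $R$-dimensional left singular space of $\hat O_k$ equals $\hat O_ky$ for some $y$ with $|y|\le|z|/(\rho(k,k)-\eps)$. It is therefore within $\vartheta_k|z|$ of $\col(\Lambda_{>k})$. This applies to $(d_k)_{>k}$.

Let $\hat\Pi_k$ project onto the leading right singular space, and let $\Pi_k$ project onto $\col(\F_{<k})$. The same argument gives $\|(I-\Pi_k)\hat\Pi_k\|_2\le\vartheta_k$. The two projections have equal rank, so $\|(I-\hat\Pi_k)\Pi_k\|_2\le\vartheta_k$ as well.

\emph{Step 2: imbalance at one date.} Put
\[
x_k=\F_{<k}\Lambda'd_k,\qquad y_k=\hat M_{\cdot,<k}'d_k=x_k+E_{\cdot,<k}'d_k .
\]
Since $\hat O_k^+\hat O_k=\hat\Pi_k$, the definition of $z_k$ gives $\hat\Pi_ky_k=0$. Hence $|x_k|\le\eps|d_k|+\vartheta_k|x_k|$, and
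\begin{equation}\label{eq:imb}
|H_k^{1/2}\Lambda'd_k|=|x_k|\le\tfrac43\eps|d_k| .
\end{equation}
Column $s$ of $D$ is supported on rows $h\le s$, so $\tau=\sum_{s=g}^t\beta_s\hat u_s'D_{\cdot,s}$. Subtracting this from $\hat\tau$ gives
\begin{equation}\label{eq:err}
\hat\tau-\tau=\sum_{k=g}^td_k'\big(E_{\cdot,\ge k}\beta_{\ge k}+\Lambda b_k\big).
\end{equation}
By \eqref{eq:imb}, \eqref{eq:AB} and Cauchy--Schwarz,
\begin{equation}\label{eq:err2}
|\hat\tau-\tau|\le\tfrac53\eps\sum_{k=g}^t|d_k|B_k .
\end{equation}

\emph{Step 3: size of the weights.} The vector $\hat u_l-u_l$ is supported on rows $h>l$. Let $S_l=\sum_{k\le l}|d_k|/\rho(k,l)$. The projection of this vector on $\col(\Lambda_{>l})$ has norm
\[
|L_l^{-1/2}\Lambda'\hat u_l|\le\sum_{k\le l}|L_l^{-1/2}\Lambda'd_k|\le\tfrac43\eps S_l ,
\]
by \eqref{eq:rho} and \eqref{eq:imb}. For the orthogonal component, note that $(u_l)_{>l}$ lies in $\col(\Lambda_{>l})$. By Step 1 and deletion of rows, each $(d_k)_{>l}$ with $k\le l$ is within $\vartheta_k|d_k|$ of that space. The orthogonal component thus has norm at most $\frac54\eps S_l$. Combining the two components,
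\begin{equation}\label{eq:wts}
|\hat u_l-u_l|\le2\eps S_l .
\end{equation}
Apply \eqref{eq:wts} at $l$ and at $l-1$. Using $|u_l-u_{l-1}|\le A_l$, $\rho(k,l-1)\ge\rho(k,l)$ and $2\eps/\rho(l,l)\le2/5$, we obtain
\[
|d_l|\le A_l+\tfrac25|d_l|+4\eps\sum_{k<l}\frac{|d_k|}{\rho(k,l)},
\qquad\text{so}\qquad
|d_l|\le\tfrac53A_l+\tfrac{20}3\eps\sum_{k<l}\frac{|d_k|}{\rho(k,l)} .
\]
Iterating produces one term for each chain that ends at $l$. Substitution in \eqref{eq:err2} yields
\[
|\hat\tau-\tau|\le\tfrac{25}9\eps\sum_\pi\big(\tfrac{20}3\eps\big)^{|\pi|-1}\psi(\pi)\le\Psi(7\eps).\qedhere
\]
\end{proof}

The next two proofs use the following consequence of the Neyman--Pearson lemma. If $I$ is honest and a second configuration has $\|\tilde\mu-\mu\|\le\eps$, then under the Gaussian law of the first,
\begin{equation}\label{eq:NP}
\Pr(\tilde\tau\notin I)\le\Phi\big(\sqrt n\,\eps-\Phi^{-1}(0.95)\big).
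\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:radius}}]
Consider a configuration at distance at most $\eps<\kappa$. It has $\sigma_R(\tilde M_{>k,<k})\ge\kappa-\eps$ for $g\le k\le t$, and so satisfies Assumption~\ref{as:rank}. Theorem~\ref{th:est}(i), applied to that configuration with zero error, shows that $\tilde\tau$ equals the estimator evaluated at $\tilde M$. The estimator is a polynomial in the entries of $\tilde M$ and of pseudoinverses with norm at most $1/(\kappa-\eps)$. Hence $\omega(\eps)<\infty$.

Now let $\eps>\kappa$ and choose $k$ with $\rho(k,k)=\kappa$. Let $x$ and $y$ be corresponding unit left and right singular vectors of $\Lambda_{>k}\F_{<k}'$. Then $x=\Lambda_{>k}c_0$ and $y=\F_{<k}w$, where $c_0=\F_{<k}'y/\kappa$ and $w=\Lambda_{>k}'x/\kappa$. Moreover $c_0'w=1/\kappa$.

Extend $x$ to a vector $u_0$ with a small entry in row $g$, and $y$ to a vector $v$ with a small entry in column $t$. Set the other new entries to zero. Since $\alpha_g\beta_t\neq0$, the small entries can be chosen so that
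\[
\kappa|u_0||v|<\eps,\qquad \nu:=\alpha'(u_0-\Lambda c_0)\cdot\beta'(v-\F w)\ne0 .
\]
For $0<r<\kappa$, apply Lemma~\ref{lem:cut} with $u=-ru_0$ and $c=-rc_0$. The distance is below $\eps$, and $\tilde\tau-\tau=-r\nu/(1-r/\kappa)$ diverges as $r\uparrow\kappa$. This proves (i).

A bounded interval eventually excludes these values of $\tilde\tau$. Fatou's lemma and \eqref{eq:NP} give (ii) on letting $\eps\downarrow\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:chain}}]
As just shown, at a configuration within distance $\eps\le\kappa/5$ the target equals the estimator evaluated at $\tilde M$. Theorem~\ref{th:est}(i) then gives $\omega(\eps)\le\Psi(7\eps)$.

Let $\Delta$ be the largest of the lower bounds in Lemma~\ref{lem:lower} over all chains. There are $\binom Jm\le(eJ/m)^m$ chains of length $m$, so
\[
\Psi\Big(\frac\eps{8J}\Big)\le\Delta\sum_{m=1}^J\binom Jm\Big(\frac{1.4m}{8J}\Big)^m\le\Delta\sum_{m\ge1}\Big(\frac{1.4e}8\Big)^m\le\Delta .
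\]
This proves (i), and the lower bound is achieved by a configuration satisfying Assumption~\ref{as:rank}.

For (ii), take that configuration with $\eps=1/(5\sqrt n)$. By \eqref{eq:NP}, an honest interval misses $\tilde\tau$ with probability below $0.08$. It therefore contains both $\tau$ and $\tilde\tau$ with probability at least $0.87$.

Finally, Assumption~\ref{as:sample} gives $\E[n\|\hat\mu-\mu\|^2]\le T|\G|$. By Markov's inequality, $n\|\hat\mu-\mu\|^2\le q$ with probability at least $0.95$. On this event $\tau\in I^*$, which proves honesty. On the same event, every configuration used in $I^*$ is within $2\sqrt{q/n}$ of $\mu$. If $n\kappa^2\ge100q$, part (i) bounds the length by $2\Psi(14\sqrt{q/n})\le\Psi(28\sqrt{q/n})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:est}(ii) and (iii)}]
Define $Q=\sum_{k=g}^t(u_k-u_{k-1})v_k'$. Orthogonality of the increments gives $\|Q\|_F^2=V$.

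Take $\eps=\|\hat\mu-\mu\|=O_p(n^{-1/2})$ in the proof of part (i). Since $b_k=-\F_{<k}'(v_k)_{<k}$,
\[
d_k'\Lambda b_k=d_k'E_{\cdot,<k}(v_k)_{<k}-y_k'(I-\hat\Pi_k)\Pi_k(v_k)_{<k}.
\]
By \eqref{eq:wts}, $d_k=u_k-u_{k-1}+O_p(n^{-1/2})$. The last term of the display is then $O_p(n^{-1})$ by Steps 1 and 2. So \eqref{eq:err} gives $\hat\tau-\tau=\langle Q,E\rangle+O_p(n^{-1})$. The entries of $\sqrt nE$ converge jointly to independent standard normals, which proves the limit law.

For efficiency, note that $\Lambda'Q=0$ and $Q\F=0$. Also $Q_{hs}=\alpha_h\beta_s$ for $h\le s$. Indeed, only terms with $k\le h$ contribute, and these have $v_{k,s}=\beta_s$. Their sum is $u_{t,h}\beta_s$, which equals $\alpha_h\beta_s$ whether $h\le t$ or $s>t$.

Each $u_k-u_{k-1}$ is an element of $\col(\Lambda)$ plus a vector supported on $h\le k$. Each $v_k$ is an element of $\col(\F)$ plus a vector supported on $s\ge k$. Hence $Q=\dot\Lambda\F'+\Lambda\dot\F'+\dot D$ for some triple $(\dot\Lambda,\dot\F,\dot D)$. Lift the path $(\Lambda+r\dot\Lambda,\F+r\dot\F,D+r\dot D)$ to Gaussian laws by Lemma~\ref{lem:form}. At $r=0$ the Fisher information per unit is $\|Q\|_F^2=V$, and
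\[
\frac{d\tau}{dr}=\alpha'\dot D\beta=\langle Q,\dot D\rangle=\langle Q,Q\rangle=V.
\]
By the convolution theorem (van der Vaart, 1998, Theorem 8.8), a regular estimator in a smooth parametric model has asymptotic variance at least the squared derivative divided by the information. Here that ratio is $V$.

For (iii), CT's estimator can be written as $\hat x'\hat\mu(\iota_t-\iota_{g-1})$. The vector $\hat x$ is $\iota_g$ minus weights on the groups $h>t$. In their notation the weights are $\hat W\hat\Gamma(\hat\Gamma'\hat W\hat\Gamma)^{-1}\hat a$, where $\hat a$ stacks a one and group $g$'s average of $\Omega'\Delta Y^{pre(g)}$. These weights sum to one and exactly balance those $R$ statistics.

We may therefore subtract any combination of these statistics without changing the estimate. Since $\Omega'\Delta\mathbf F^{pre(g)}$ is invertible, one combination removes the factors. The estimator then equals $\hat x'\hat\mu y$ for a contrast $y$ that is feasible in the definition of $B_g$, and its error is $\hat x'(\hat\mu-\mu)y$. The limit $x$ of $\hat x$ balances the loadings, so it is feasible in the definition of $A_t$. The asymptotic variance is $|x|_p^2|y|_\Sigma^2\ge A_t^2B_g^2$. If $\Omega$ is estimated, the same holds with $y$ replaced by its limit.
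\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:size}(i) and (ii)}]
Suppose an honest interval has length at most one with probability at least $1/2$. Theorem~\ref{th:radius}(ii) forces $n\kappa^2\ge1$. Theorem~\ref{th:chain}(ii) then forces $\Psi(1/(40J\sqrt n))\le1$, so $n\gtrsim\psi(\pi)^{2/|\pi|}$ for every $\pi$. Conversely, let $n$ be a large enough constant multiple of the stated maximum. Then Theorem~\ref{th:chain}(iii) applies, and each term of $\Psi(28\sqrt{q/n})$ is at most $2^{-J}$. This gives the formula for $N$.

The comparison block is itself a design of the kind considered here, with period $t$ relabeled as $g$ and with the corresponding submatrix of $\Sigma$. No proof used $\sum_hp_h=1$. Every distribution in the full model restricts to one in the smaller model. Every Gaussian law in the smaller model extends to one in the full model. In the smaller design $J=1$, and $\kappa$, $A_g$ and $B_g$ take the values $\rho(g,t)$, $A_t$ and $B_g$. The formula for $N_B$ follows.

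For (ii), $N\le N_B$ holds by definition, and $N_0\lesssim N$ follows from (i) and \eqref{eq:Vmax}. Put $S=N_0^{1/2}$. The matrices $L_k$ and $H_k$ are bounded, and $\|L_k^{-1/2}H_k^{-1/2}\|_2\le S$. With \eqref{eq:AB}, this gives
\[
A_k\lesssim\|L_k^{-1/2}\|_2\lesssim S,\qquad B_k\lesssim\|H_k^{-1/2}\|_2\lesssim S,\qquad1/\rho(j,k)\lesssim S^2 .
\]
Hence $N_B\lesssim S^4\lesssim N^2$. Since $A_{k_1}B_{k_m}\le A_{k_1}B_{k_1}\le S$, a chain of length $m$ also satisfies
\begin{equation}\label{eq:short}
\psi(\pi)\lesssim S^{2m-1}.
\end{equation}

For long chains we use determinants. Let $\ell_k=(\det L_k)^{1/2}$. Boundedness gives $A_k\lesssim1/\ell_k$. For $j<k$ we have $L_j\succeq L_k$, so all singular values of $L_j^{1/2}L_k^{-1/2}$ are at least one. The largest is then at most their product, and
\[
1/\rho(j,k)\le S\,\|L_j^{1/2}L_k^{-1/2}\|_2\le S\,\ell_j/\ell_k .
\]
Also $B_k\lesssim S\|L_k^{1/2}\|_2$. The determinants telescope along the chain, leaving
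\begin{equation}\label{eq:long}
\psi(\pi)\lesssim S^m\,\|L_{k_m}^{1/2}\|_2/\ell_{k_m}\lesssim S^{m+R-1}.
\end{equation}
The last step holds because the ratio is a product of $R-1$ eigenvalues of $L_{k_m}^{-1/2}$. Use \eqref{eq:short} for $m\le R$ and \eqref{eq:long} for $m\ge R$. In both cases $\psi(\pi)^{2/m}\lesssim N_0^{2-1/R}$.
\end{proof}

\section{Additional Details about the Examples}\label{app:ex}

This appendix proves Theorem~\ref{th:size}(iii). Fix any $p$ and $\Sigma$. Both examples have $\lambda_\infty=0$ and $F_1=0$. A group contrast is determined by its coordinates other than $\infty$, and a time contrast by its coordinates other than 1. Equivalence of norms on these coordinates gives
\[
L_k\asymp\sum_{h>k}\lambda_h\lambda_h',\quad H_k\asymp\sum_{s<k}F_sF_s',\quad
A_k\asymp1+|L_k^{-1/2}\lambda_g|,\quad B_k\asymp1+|H_k^{-1/2}F_t|,
\]
where matrices are compared in the positive semidefinite order.

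\paragraph{One factor.}
In Section~\ref{sec:base}, $L_3\asymp H_4\asymp1$ and $L_4\asymp H_3\asymp\delta^2$. Therefore
\[
\kappa\asymp\delta,\qquad\rho(3,4)\asymp\delta^2,\qquad A_3\asymp B_4\asymp1,\qquad A_4\asymp B_3\asymp\delta^{-1}.
\]
The two chains of length one have $\psi\asymp\delta^{-1}$, and the chain of length two has $\psi\asymp\delta^{-2}$. Theorem~\ref{th:size}(i) gives $N\asymp N_0\asymp\delta^{-2}$ and $N_B\asymp\delta^{-4}$.

\paragraph{Several factors.}
For $R\ge2$, take $g=R+2$, $t=2R+1$, $T=3R+1$ and $\G=\{g,\ldots,T,\infty\}$. For $i=1,\ldots,R-1$, set
\[
\lambda_{g+i}=F_{g+i-1}=\iota_i,\qquad\lambda_{t+i}=F_{1+i}=\delta\iota_i .
\]
Also set $\lambda_g=F_t=\iota_R$ and $\lambda_T=F_{R+1}=\sqrt\delta\,\iota_R$. All remaining parameters are zero.

The two sums that approximate $L_k$ and $H_k$ are diagonal. At date $k=g+j$, their $i$th entries have orders
\[
(1,\delta^2)\ \text{ if }j<i<R,\qquad(\delta^2,1)\ \text{ if }i\le j,\qquad(\delta,\delta)\ \text{ if }i=R.
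\]
Thus $\rho(k,k)\asymp\delta$ and $A_k\asymp B_k\asymp\delta^{-1/2}$ at every date, and $N_0\asymp\delta^{-2}$. Between dates $g+j$ and $g+j+1$, coordinate $j+1$ gives $\rho(g+j,g+j+1)\asymp\delta^2$. The chain through all $R$ dates therefore has $\psi\asymp\delta^{-(2R-1)}$. Theorem~\ref{th:size}(i) gives $N\gtrsim\delta^{-4+2/R}$, and part (ii) gives the reverse inequality.\hfill$\square$

\paragraph{Bounded alternatives.}
For $R=2$, the lower bound can be checked directly. Replace $\lambda_4$, $\lambda_5$, $F_2$ and $F_3$ by
\[
\tilde\lambda_4=(1,2)',\qquad\tilde\lambda_5=(1,1)',\qquad\tilde F_2=\delta(2,-1)',\qquad\tilde F_3=\sqrt\delta\,(-1,1)',
\]
and hold the treated means fixed. The only means that change are $\mu_{62}$, $\mu_{63}$ and $\mu_{72}$, by $\delta^2$, $-\delta^{3/2}$ and $-\delta^{3/2}$. Yet $ATT(4,5)$ changes by one. Lowering the treated mean $\mu_{45}$ by $\delta^{3/2}$ makes the change exceed one. By \eqref{eq:NP}, an interval of unit length requires $n\gtrsim\delta^{-3}$, although $N_0\asymp\delta^{-2}$.

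In the baseline example, the choice $a=3$ gives $N_B\gtrsim\delta^{-4}$ in the same way, and replacing $\lambda_3$ by $3$ gives $N\gtrsim\delta^{-2}$. All of these alternatives have factors and loadings of norm at most $3$.

\end{document}
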